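# A short proof of a corrected error bound for ML sequence detection in ISI channels with fixed-filter Gauss-Markov noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar, Ramamoorthy and Salapaka studied maximum likelihood sequence detection of independent, equiprobable bits in inter-symbol interference (ISI) channels whose Gauss-Markov noise has a fixed autoregressive filter and a data-dependent variance. They stated a product bound on the pairwise error probability (PEP) and a transfer function bound on the bit error rate (BER). As printed, both bounds minimize a Chernoff parameter separately on each trellis branch. A two-state example shows that in this form both are false.

We give a short, self-contained proof of both bounds, for the same channels, with one parameter common to all branches. The proof also halves the BER bound. The halved bound holds for every bit when the first and last states are known, and for the long-block average BER when only the first is known. The correction is the best one of the original form: among branch weights that depend only on the two branch densities and bound the PEP on all these channels, the weight with parameter 1/2 gives the smallest transfer function bound.

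## I. Introduction

Read channels in magnetic and probe storage combine ISI with noise that is correlated in time and depends on the stored data. The error rates of interest are often too small to simulate. One therefore wants a bound on the BER of the maximum likelihood (ML) sequence detector that can be computed from the channel parameters.

For white Gaussian noise, Forney [3] obtained such a bound by summing over error events, and flowgraphs evaluate the sum [4]. Biglieri's pairwise state diagram [5] handles channels on which the PEP depends on the transmitted sequence. Kavčić and Moura [6] derived the ML detector for data-dependent Gauss-Markov noise and analyzed it by enumerating error events. Kumar, Ramamoorthy and Salapaka [1] observed that a fixed autoregressive filter makes the Chernoff integral factor over branches, so that Biglieri's diagram applies. Their later article [2] treats the same problem. We have seen only its abstract and opening, so all comparisons below refer to [1].

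The derivation in [1] obtains the detector metric by inverting block covariance matrices. It then quotes a union bound, applies Gallager's technique, changes variables in a multiple integral, and differentiates a matrix generating function. One step is invalid: it uses a different exponent $\rho_k$ on each branch. For likelihood ratios $\lambda_k$, however, $\prod_k\lambda_k\ge1$ does not imply $\prod_k\lambda_k^{\rho_k}\ge1$.

*Main Contributions:* The result of [1] is false as printed, so we prove it with a common exponent $\rho$. After whitening the channel equation, the proof needs one elementary inequality, one exchange of path segments and one count of walks. It uses no covariance matrices, generating function or quoted union bound. The main simplification is to fix the received sequence rather than the transmitted one, which also gains a factor 1/2. When the noise variance is constant, we recover the printed statement with this extra factor.

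Two further results justify the change of statement and are not needed for the proof. One is a counterexample to the printed bounds. The other shows that no function of the two branch densities that bounds the PEP on the whole channel class gives a smaller transfer function bound than $\rho=1/2$.

The ingredients are classical. The whitening filter appears in [1] and [6]. The inequality is Chernoff's [7], and the factor 1/2 is familiar from binary hypothesis testing [8]. Segment exchange underlies the analysis in [3], and Verdú [9] also sums over the error events that affect a fixed bit. Merhav [11] uses the branch weight with $\rho=1/2$ to study zero-rate exponents of finite-state channels.

Section II describes the channel and the detector, and Section III contains the proof. Section IV gives the counterexample and the optimality result. Section V concludes.

## II. Channel model and Viterbi detector

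We write $x_i^j$ for the column vector $[x_i\ \dots\ x_j]^T$, and $\mathcal N(\mu,\sigma^2)$ for a Gaussian pdf.

### A. Channel Model

The bits $a_k$ are independent and equiprobable. For $1\le k\le K$ the output is

$$z_k=y_k+n_k,\qquad y_k=y(a_{k-I}^k),\qquad n_k=\bar b^Tn_{k-L}^{k-1}+\sigma(a_{k-I}^k)\,w_k. \tag{1}$$

The functions $y$ and $\sigma>0$ are arbitrary, and $\bar b\in\mathbb R^L$ is fixed. The $w_k$ are i.i.d. standard Gaussian, independent of the bits and of the initial noise samples.

Let $m=L+I\ge1$ and $M=2^m$. The state at time $k$ is $S_k=a_{k-m+1}^k$, and the $k$th *branch* is $(S_{k-1},S_k)$. A *path* $S=(S_0,\dots,S_K)$ corresponds to a string of $m+K$ bits, so there are $M2^K$ equally likely paths.

### B. Viterbi Detector

The receiver observes $z_{1-L}^K$ and forms $u_k=z_k-\bar b^Tz_{k-L}^{k-1}$. By (1),

$$u_k=\big(y_k-\bar b^Ty_{k-L}^{k-1}\big)+\sigma(a_{k-I}^k)\,w_k .$$

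Given the path, the $u_k$ are therefore independent, and $u_k$ has a Gaussian pdf $p_k$ determined by the $k$th branch. The likelihood of $S$ is

$$f_S(u)=\prod_{k=1}^K p_k(u_k). \tag{2}$$

Up to an additive constant, $-2\log f_S$ is the Viterbi metric of [1].

The detector is told the end states $S_0$ and $S_K$. It returns a path $S^*$, with bits $a_k^*$, that maximizes (2) among the paths with these end states. Ties are broken by any fixed measurable rule. An unknown last state is treated in the Appendix.

## III. Upper Bound on BER

An *error event* of length $N\ge2$ is an ordered pair of path segments, each with $N$ branches, whose states agree at both ends and differ at all times in between. A second path $\hat S$ has bits $\hat a_k$ and branch pdfs $\hat p_k$. The PEP $P(\hat S|S)$ is the integral of $f_S$ over the set where $f_{\hat S}\ge f_S$.

Fix $\rho\in[0,1]$. For $p=\mathcal N(\mu,\sigma^2)$ and $\hat p=\mathcal N(\hat\mu,\hat\sigma^2)$, put

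$$W_\rho(p,\hat p)=\int p^{1-\rho}\hat p^{\,\rho}
=\frac{\sigma^\rho\hat\sigma^{1-\rho}}{\sqrt v}\exp\Big(-\frac{\rho(1-\rho)(\mu-\hat\mu)^2}{2v}\Big), \tag{3}$$

where $v=\rho\sigma^2+(1-\rho)\hat\sigma^2$. The integral is evaluated in the Appendix.

**Step 1: the pairwise bound.** Since $\min(x,x')\le x^{1-\rho}x'^{\rho}$ and (2) is a product,

$$P(\hat S|S)\le\int\min(f_S,f_{\hat S})\le\prod_k W_\rho(p_k,\hat p_k). \tag{4}$$

A branch shared by the two paths contributes the factor 1.

**Step 2: the exchange.** Fix a time $t$ with $1\le t\le K$. Let $\mathcal E_t$ be the set of ordered pairs of paths that coincide outside a single error event and have different bits at time $t$.

Now fix $u$. For a path $S$, let $S^*$ be the detector output given $u$ and the end states of $S$. Call $S$ *misdecoded* if $a_t\ne a_t^*$. In that case $S_t\neq S_t^*$, so $t$ lies inside an error event between $S$ and $S^*$. Exchange the two segments of this event. This turns $S$ into a path $\hat S$ and $S^*$ into a path $\tilde S$, with the end states unchanged. By (2) and the optimality of $S^*$,

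$$f_{\hat S}\,f_{\tilde S}=f_S\,f_{S^*},\qquad 0<f_{\tilde S}\le f_{S^*}.$$

Hence $f_S=\min(f_S,f_{\hat S})$.

The path $\hat S$ is not misdecoded, because it has the same detector output $S^*$ and $\hat a_t=a_t^*$. So, as $S$ runs over the misdecoded paths, the pairs $(S,\hat S)$ and $(\hat S,S)$ are all distinct members of $\mathcal E_t$. Thus, for every $u$,

$$\sum_{S\text{ misdecoded}}f_S\le\frac12\sum_{(S,\hat S)\in\mathcal E_t}\min(f_S,f_{\hat S}).$$

Integrating over $u$ and dividing by the number of paths gives

$$P(a_t^*\ne a_t)\le\frac1{2M2^K}\sum_{(S,\hat S)\in\mathcal E_t}\int\min(f_S,f_{\hat S}). \tag{5}$$

**Step 3: the count.** A *weight* is a finite nonnegative function $h(p,\hat p)$ of two Gaussian pdfs. Its pairwise state diagram has a vertex for each ordered pair of states. It has an edge, labelled $\frac12h(p,\hat p)$, for each ordered pair of branches with pdfs $p,\hat p$. A vertex is *good* if its two states are equal, and *bad* otherwise. Define the following arrays, indexed by the bad vertices:

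- $V$ is the matrix of labels of edges between bad vertices.
- $\mathfrak b$ lists the total label entering each bad vertex from good vertices.
- $\mathfrak c$ lists the total label leaving each bad vertex for good vertices.
- $D$ is diagonal, with entry 1 if the latest bits of the two states differ and 0 otherwise.

Set

$$B(h)=\frac1M\sum_{i,j\ge0}\mathfrak b^TV^iDV^j\mathfrak c\ \in[0,\infty]. \tag{6}$$

Take $h=W_\rho$ and insert (4) into (5). An error event of length $N$ in a given position occupies $m+N$ of the $m+K$ bit positions. It therefore extends to a pair of paths in $2^{K-N}$ ways. These pairs together contribute $\frac1{2M}\prod\frac12W_\rho(p_k,\hat p_k)$, with the product taken over the $N$ branches of the event.

An event that occurs in $\mathcal E_t$ is a walk in the diagram. It enters the bad vertices, takes $i$ steps among them, and stands at time $t$ on a vertex selected by $D$. It then takes $j$ more steps among the bad vertices and exits to a good one. The numbers $i$ and $j$ fix its position, and the label products of all such walks add up to $\mathfrak b^TV^iDV^j\mathfrak c$. Summing over $i$ and $j$ bounds (5) by $\frac12B(W_\rho)$. We have proved the following.

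> **Theorem.** For every channel (1) and every $\rho\in[0,1]$, any two paths satisfy
> $$P(\hat S|S)\le\prod_kW_\rho(p_k,\hat p_k).$$
> If the end states are known, then for every $K$ and every $1\le t\le K$,
> $$P(a_t^*\ne a_t)\le\tfrac12B(W_\rho).$$

The quantity (6) is the expression that appears in [1]. Suppose that $V$ has spectral radius less than 1, as [1] assumes implicitly, and let $R=\sum_iV^i=(\mathrm{Id}-V)^{-1}$. Two paths can separate only through different bits, so $\mathfrak b^TD=\mathfrak b^T$. With $R=\mathrm{Id}+RV$ this gives

$$B(h)=\frac1M\,\mathfrak b^TRDR\,\mathfrak c=\frac1M\Big[\mathfrak b^TR\,\mathfrak c+\mathfrak b^TR\,(VD)\,R\,\mathfrak c\Big],$$

and $VD$ is the matrix called $V'_{BB}(1)$ in [1].

The weight used there is $W(p,\hat p)=\min_{0\le\rho\le1}W_\rho(p,\hat p)$, so the printed claims are

$$P(\hat S|S)\le\prod_kW(p_k,\hat p_k),\qquad \text{BER}\le B(W). \tag{7}$$

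If $\sigma$ is constant, then $W=W_{1/2}$ by (3), and the Theorem contains (7). More generally, on any channel where the first claim in (7) is true, the argument above proves the second. It suffices to use $\int\min(f_S,f_{\hat S})\le P(\hat S|S)+P(S|\hat S)$ in (5).

## IV. Counterexample and Optimality Results

### A. Failure of the printed bounds

The failure comes from the data-dependent variance, so no noise memory is needed. Take $I=1$, $L=0$ and $y_k=c(a_k-a_{k-1})$ with $c>0$. Let $\sigma=3$ if $a_k\ne a_{k-1}$, and $\sigma=1$ otherwise. The branch pdfs are

$$p=\mathcal N(0,1),\qquad q=\mathcal N(c,9),\qquad q^-=\mathcal N(-c,9).$$

We first evaluate the printed bounds. The weight $W$ is symmetric. Put $\omega=W(p,q)=W(p,q^-)$ and $\eta=W(q,q^-)$. By (3),

$$\omega^2\le W_{3/4}(p,q)^2=\frac{e^{-c^2/16}}{\sqrt3},\qquad \eta=e^{-c^2/18}.$$

There are two bad vertices, with $D=\mathrm{Id}$ and $\mathfrak b=\mathfrak c=[\omega\ \ \omega]^T$. Both rows of $V$ sum to $(1+\eta)/2$. Hence

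$$B(W)=\frac{4\omega^2}{(1-\eta)^2}.$$

Now let $P_0$ be the PEP of the event in which $001$ is sent and $011$ is the competitor. The first claim in (7) says that $P_0\le\omega^2$. The two relevant outputs are independent variables $X\sim p$ and $Y\sim q$. The competitor is at least as likely exactly when $q(X)p(Y)\ge p(X)q(Y)$. Since

$$\log\frac{q(x)}{p(x)}=\frac49\Big(x^2+\frac{cx}4\Big)+\text{const},$$

this condition reads $(X-Y)(X+Y+c/4)\ge0$. With $Q$ the standard Gaussian tail function,

$$P_0\ge P(X\ge Y)-P\Big(X+Y+\frac c4<0\Big)=Q\Big(\frac{c}{\sqrt{10}}\Big)-Q\Big(\frac{5c}{4\sqrt{10}}\Big).$$

For the BER we use Forney's side-information argument [12]. Let $1\le t<K$, and reveal every bit except $a_t$ to the receiver. With probability 1/2 we have $a_{t-1}\ne a_{t+1}$. The receiver must then distinguish $001$ from $011$, or their mirror images $110$ and $100$. In these tests ties have probability zero, and by symmetry both PEPs equal $P_0$. So the optimal test errs with probability $P_0$, and every detector satisfies $P(a_t^*\ne a_t)\ge P_0/2$.

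Take $c=20$ and use the standard estimates

$$\Big(1-\frac1{x^2}\Big)\frac{e^{-x^2/2}}{x\sqrt{2\pi}}\le Q(x)\le e^{-x^2/2},\qquad x>0.$$

They give the following values.

| Quantity | Printed upper bound (7) | True value |
|---|---|---|
| PEP of $001\to011$ | $<8.1\times10^{-12}$ | $>1.26\times10^{-10}$ |
| Error probability of bit $t$, $1\le t<K$ | $<3.3\times10^{-11}$ | $>6.3\times10^{-11}$ |

Both claims in (7) fail. No constant factor repairs them. As $c\to\infty$, the printed bounds are $O(e^{-c^2/16})$, while the true values are at least a constant times $c^{-1}e^{-c^2/20}$.

### B. Optimality of the corrected weight

> **Proposition.** Let $h$ be a weight such that, on every channel (1), the PEP of every error event is at most $\prod_k h(p_k,\hat p_k)$, the product being over the branches of the event. Then $B(h)\ge B(W_{1/2})$ on every channel (1).

*Proof.* We use the two-codeword tilting argument of Shannon, Gallager and Berlekamp [10]. Given Gaussian pdfs $p$ and $q$, let $\beta=W_{1/2}(p,q)$ and $\ell=\log(q/p)$. Take the channel with $I=1$ and $L=0$ whose output has pdf $p$ when $a_k=0$ and $q$ when $a_k=1$. Consider the error event formed by the bit strings $0(01)^r0$ and $0(10)^r0$.

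Under the pdf $\beta^{-2r}\sqrt{f_Sf_{\hat S}}$, the samples $u_1,\dots,u_{2r}$ are i.i.d. Gaussian. Therefore

$$\Lambda=\log\frac{f_{\hat S}}{f_S}=\sum_{i=1}^r\big(\ell(u_{2i-1})-\ell(u_{2i})\big)$$

is symmetric about zero, with variance at most $\tau^2r$ for some $\tau>0$ independent of $r$. By symmetry and Chebyshev's inequality, $0\le\Lambda\le2\tau\sqrt r$ has probability at least $3/8$ under this pdf. Since $f_S=e^{-\Lambda/2}\sqrt{f_Sf_{\hat S}}$,

$$\tfrac38e^{-\tau\sqrt r}\beta^{2r}\le P(\hat S|S)\le h(p,p)\,\big[h(p,q)h(q,p)\big]^r .$$

Taking $r$th roots and letting $r\to\infty$ gives $h(p,q)h(q,p)\ge W_{1/2}(p,q)^2$.

On any channel, the inequality of arithmetic and geometric means now shows that each error event satisfies

$$\prod_kh(p_k,\hat p_k)+\prod_kh(\hat p_k,p_k)\ge2\prod_kW_{1/2}(p_k,\hat p_k).$$

By (6), $B(h)$ is the sum over all error events of $\frac{\nu}{M2^N}\prod_kh(p_k,\hat p_k)$, where $N$ is the length and $\nu$ is the number of differing bits. Swapping the two segments of an event preserves $N$ and $\nu$. Multiply the last inequality by $\nu/(M2^N)$ and sum over all events. This gives $2B(h)\ge2B(W_{1/2})$. ∎

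In particular, $\rho=1/2$ is always the best choice in the BER bound of the Theorem, so no parameter has to be optimized.

## V. Conclusions and future work

For ISI channels with a fixed noise filter and a data-dependent variance, the bounds of [1] hold once the Chernoff parameter is common to all branches. With branchwise minimization they can fail by a factor exponential in the SNR. The corrected bounds follow from an exchange of path segments and a count of walks, and this argument halves the BER bound.

The exchange in Step 2 needs only that the likelihood, at a fixed observation, is a product of positive branch terms. This remains true for the data-dependent filters of [6]. The integral in Step 1 then need not factor, and we leave that case to future work.

## Appendix

*The integral (3).* The cases $\rho=0$ and $\rho=1$ are immediate. For $0<\rho<1$,

$$p^{1-\rho}=\frac{(2\pi\sigma^2)^{\rho/2}}{\sqrt{1-\rho}}\,\mathcal N\Big(\mu,\frac{\sigma^2}{1-\rho}\Big),\qquad
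\hat p^{\,\rho}=\frac{(2\pi\hat\sigma^2)^{(1-\rho)/2}}{\sqrt\rho}\,\mathcal N\Big(\hat\mu,\frac{\hat\sigma^2}{\rho}\Big).$$

The integral of a product of two Gaussian pdfs is the density at zero of the difference of independent variables with those pdfs. Here the difference has mean $\mu-\hat\mu$ and variance $v/(\rho(1-\rho))$, which gives (3).

*Unknown last state.* Suppose that the detector knows only $S_0$. Steps 2 and 3 apply as before, except that the exchanged segments may run to time $K$ without merging. These segments add at most

$$\frac1{2M}\sum_{i\ge0}\mathfrak b^TV^iDV^{K-t}\mathbf 1$$

to the bound for bit $t$, where $\mathbf 1$ is the all-ones vector.

Every bad vertex can reach a good one within $m$ steps, and $W_\rho>0$. Hence $\mathbf 1\le C\sum_{j<m}V^j\mathfrak c$ entrywise, for a constant $C$ independent of $K$. The added terms, summed over $t$, are then at most $\frac12Cm\,B(W_\rho)$. Therefore

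$$\frac1K\sum_{t=1}^KP(a_t^*\ne a_t)\le\frac12\Big(1+\frac{Cm}K\Big)B(W_\rho),$$

and the right side tends to $\frac12B(W_\rho)$ as $K\to\infty$.
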